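\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\hfill\IEEEQED\medskip}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{The Exact Strong Converse Exponent of Split-Source Synthesis, and an Exponential Strong Converse for Networks of Independent Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chitambar, Hsieh and Winter found the rates at which three parties can generate many copies of a finite distribution with vanishing error, given one source of randomness seen by all of them and another seen by only two. We determine what happens outside their region. The variational distance between the best code and the target then approaches its maximum exponentially fast, and we give a single-letter formula for the exact exponent. Wyner's common information problem is a special case. We then allow any number of parties with finite output alphabets, each reading a public source and an arbitrary subset of independent private sources of given rates. For every such network we prove an exponential strong converse, with an explicit exponent that is not claimed to be optimal. The proof also approximates the rate region of the network by linear programs, with an explicit error bound.
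\end{abstract}

\section{Introduction}

Separated parties can produce correlated outputs without communicating if they share enough randomness. Wyner \cite{Wyner} found how much is needed when two parties read one common source. Chitambar, Hsieh and Winter \cite{CHW} treated three parties and two sources. Alice, Bob and Charlie read a public source of rate $R_P$, Alice and Bob also read a private source of rate $R_K$, and the outputs should resemble $n$ independent copies of a distribution $Q(XYZ)$. The main theorem of \cite{CHW} gives a single-letter description of the pairs $(R_P,R_K)$ at which the error of this \emph{split-source synthesis} can be made to vanish.

The converse in that theorem is weak. It says that outside the region the error stays away from zero, which leaves open the possibility that a moderate error allows much smaller rates. We rule this out and find the precise penalty for leaving the region. Let $F_n$ be the largest probability mass that the output of a code can have in common with the target. Theorem~\ref{thm:exp} states that
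\[
2^{-nE-O(\sqrt n)}\le F_n\le 2^{-nE}
\]
for a single-letter quantity $E=E(R_P,R_K)$ that vanishes exactly on the region of \cite{CHW}.

Our second result removes the restriction to three parties and two sources. Theorem~\ref{thm:net} is an exponential strong converse for any number of parties and any pattern of access to independent sources, each with its own rate limit. It covers, for instance, three parties with a public source and a separate key for each pair.

The closest earlier results are the following. Yu and Tan \cite{YT}, \cite[Thm.~4.3.1]{YTbook} proved an exponential strong converse for Wyner's one-source problem by giving a positive lower bound on the exponent. One-shot bounds for distributed source simulation appear in \cite{GHC}. Kurri, Prabhakaran and Sarwate \cite[Thm.~13]{KPS} determined the vanishing-error region for arbitrary access patterns, in what they call the oblivious coordinator setting. Exact strong converse exponents are known for channel simulation with unlimited shared randomness \cite{OCCB} and for source coding with side information \cite{TaW,Wat}. To our knowledge, the exact exponent had not been determined even for Wyner's problem, and no strong converse had been proved for the full region of \cite{CHW} or of \cite{KPS}.

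Both of our converses begin with a change of measure, in the manner of Gu and Effros \cite{GE} and Tyagi and Watanabe \cite{TyW}. For split-source synthesis the chain rule then suffices, and the Markov conditions turn into a penalty term, as they do in \cite{TaW,Wat}. General networks need more. The change of measure correlates the sources, and conditioning on past outputs can correlate them further, whereas the single-letter region requires them to be independent. We restore exact independence by making $k$ copies of each private source and using the \emph{index of the copy} as the new source. This device comes from the convergence proof of Navascu\'es and Wolfe \cite{NW} for the inflation technique \cite{WSF}. We construct the copies by conditionally independent resampling, as in \cite{ZY} and in entropy proofs of Sidorenko-type inequalities \cite{Szegedy}. The main new step is to show that the resulting model still obeys all the rate constraints.

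Sect.~\ref{sec:tilt} contains the change of measure, and Sect.~\ref{sec:models} defines the two models. The results are stated in Sect.~\ref{sec:results} and proved in Sects.~\ref{sec:converse} and \ref{sec:ach}. The Appendix treats the cardinality bounds and the zero set of $E$.

All random variables take finitely many values, and logarithms are to base $2$. We write $[m]=\{1,\dots,m\}$ and $[x]^+=\max\{x,0\}$. The tuple of all parties' outputs is denoted by $A$, so that $A=XYZ$ for three parties. Its alphabet has size $d\ge2$, and $q$ is the smallest nonzero value of the target distribution $Q$. Sequences of length $n$ are in boldface, and $A_{<i}=A_1\cdots A_{i-1}$. We use standard facts on types, Pinsker's inequality and the support lemma from \cite{CK}.

\section{Replacing Small Overlap by a Change of Measure}
\label{sec:tilt}

We measure the quality of an output distribution $\hat P$ by its \emph{overlap} with the target,
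\[
F=\sum_{\mb a}\min\{\hat P(\mb a),Q^n(\mb a)\}=1-\tfrac12\|\hat P-Q^n\|_1 .
\]
Vanishing error means $F\to1$, and a strong converse asserts $F\to0$. The next lemma isolates the part of a code that is responsible for its overlap.

\medskip
\begin{lemma}
\label{lem:tilt}
Let $P$ be a distribution of $(W,\mb A)$ whose marginal $\hat P$ on $\mb A$ has overlap $F=2^{-n\theta}>0$. Then there is a distribution $\tilde P$ of $(W,\mb A)$ such that, with
\[
\bar Q=\frac1n\sum_{i=1}^n\tilde P_{A_i},\qquad
c=\sum_a\bar Q(a)\log\frac1{Q(a)}=H(\bar Q)+D(\bar Q\|Q),
\]
we have
\begin{equation}
\label{eq:tilt}
D(\tilde P\|P)\le n\theta,\qquad
H_{\tilde P}(\mb A)\ge n(c-\theta),\qquad
D(\bar Q\|Q)\le\theta .
\end{equation}
\end{lemma}
\begin{pf}
On the support of $P$, put
$\tilde P(w,\mb a)=F^{-1}P(w,\mb a)\min\{1,Q^n(\mb a)/\hat P(\mb a)\}$.
This is a probability distribution with $\tilde P\le P/F$ and $\tilde P_{\mb A}\le Q^n/F$. The first bound gives $D(\tilde P\|P)\le n\theta$. The second gives
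$nc-H_{\tilde P}(\mb A)=D(\tilde P_{\mb A}\|Q^n)\le n\theta$.
The last claim follows from this and $H_{\tilde P}(\mb A)\le nH(\bar Q)$.
\end{pf}

\section{Two Models of Correlation Generation}
\label{sec:models}

\subsection{Split-Source Synthesis}

\begin{definition}
Let $R_P,R_K\in[0,\infty)$. An $(n,R_P,R_K)$ \emph{split-source code} consists of random variables $W_P,W_K$ with at most $2^{nR_P}$ and $2^{nR_K}$ values, and three local channels. It induces the distribution
\begin{equation}
\label{eq:code}
P(w_P,w_K)\,P(\mb x|w_P,w_K)\,P(\mb y|w_P,w_K)\,P(\mb z|w_P).
\end{equation}
The supremum of the overlaps of these codes is $F_n(R_P,R_K)$.
\end{definition}

\medskip
The sources may have any joint distribution, as in the converse of \cite{CHW}. The codes that we construct use independent uniform sources, so our results hold under either convention.

\medskip
\begin{theorem}[Chitambar, Hsieh and Winter \cite{CHW}]
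\label{thm:chw}
The closure of the set of rate pairs at which the overlap can be made arbitrarily close to $1$ is the set $\mc R$ of pairs such that
\[
R_P\ge I(XYZ;U),\qquad R_K\ge I(XY;V|U)
\]
for some $UVXYZ$ with $XYZ\sim Q$ and Markov chains $X-UV-Y$ and $XY-U-Z$.
\end{theorem}

\subsection{Networks of Independent Sources}

Now let there be $N$ parties, with $A=(X_1,\dots,X_N)$. There is a public source, numbered $0$, and there are $m\ge1$ private sources. Party $j$ reads the public source and the private sources in a set $\mc S_j\subseteq[m]$. A rate vector $\mb R$ has entries $R_0\in[0,\infty)$ and $R_1,\dots,R_m\in[0,\infty]$. For $S\subseteq[m]$ we put $R_S=\sum_{e\in S}R_e$ and $W_S=(W_e)_{e\in S}$.

\medskip
\begin{definition}
An $(n,\mb R)$ \emph{network code} consists of random variables $W=(W_0,\dots,W_m)$ and outputs $\mb X_j=f_j(W_0,W_{\mc S_j})$. Each $W_e$ has at most $2^{nR_e}$ values, and $W_1,\dots,W_m$ are conditionally independent given $W_0$. We write $\mb A=f(W)$. The supremum of the overlaps of these codes is $F_n(\mb R)$.
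\end{definition}

\medskip
Local randomness is a source of infinite rate read by one party. Split-source synthesis is therefore the network with one key and three local sources. Setting $R_0=0$ removes the public source.

A \emph{model} for the network is a tuple $(U,V_1,\dots,V_m,A)$ in which the $V_e$ are conditionally independent given $U$ and each $X_j$ is a function of $(U,V_{\mc S_j})$. It is a \emph{$k$-model} if $V=(V_1,\dots,V_m)$ is uniform on $\ZZ_k^m$ and independent of $U$. Define the \emph{deficit}
\begin{equation}
\label{eq:deficit}
\Delta(\mb R)=\inf\ \max_{S\subseteq[m]}\bigl\{I(A;UV_S)-R_0-R_S\bigr\},
\end{equation}
where the infimum is over models with $A\sim Q$. Let $\Delta_k(\mb R)$ be the same infimum over $k$-models. The choices $S=\emptyset$ and $U=A$ show that $-R_0\le\Delta\le\Delta_k\le H(Q)-R_0$. Raising $R_0$ by $\delta$ lowers both $\Delta$ and $\Delta_k$ by $\delta$.

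As Theorem~\ref{thm:net} shows, $\{\Delta\le0\}$ is the closure of the vanishing-error region. The characterization of that region is due to \cite{KPS}, although our proofs do not use it.

\section{Statement of Results}
\label{sec:results}

For a distribution $T$ of $UVXYZ$, let
\begin{align}
\Lambda(T)&=I(X;Y|UV)+I(Z;VXY|U)\notag\\
&=H(X|UV)+H(Y|UV)+H(Z|U)-H(A|UV)\label{eq:Lambda}\\
&=D\bigl(T\,\big\|\,T_{UV}T_{X|UV}T_{Y|UV}T_{Z|U}\bigr).\notag
\end{align}
This measures how far $T$ is from being locally generated. Define
\begin{equation}
\label{eq:E}
E(R_P,R_K)=\inf_T\ \max\left\{
\begin{array}{l}
\Lambda(T),\\
D(T_A\|Q),\\
D(T_A\|Q)+I(A;U)-R_P,\\
D(T_A\|Q)+I(A;UV)-R_P-R_K
\end{array}\right\}.
\end{equation}
No marginal or Markov condition is imposed on $T$.

\medskip
\begin{theorem}
\label{thm:exp}
For every finite distribution $Q(XYZ)$ and all $R_P,R_K\in[0,\infty)$, there is a constant $b$ such that, for all $n\ge1$,
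\[
2^{-nE(R_P,R_K)-b\sqrt n}\ \le\ F_n(R_P,R_K)\ \le\ 2^{-nE(R_P,R_K)} .
\]
The infimum in \eqref{eq:E} is attained with $|\mc U|\le d+2$ and $|\mc V|\le d+1$. Moreover, $E(R_P,R_K)=0$ if and only if $(R_P,R_K)\in\mc R$.
\end{theorem}

\medskip
In particular, the region of Theorem~\ref{thm:chw} does not grow when any fixed error $\|\hat P-Q^n\|_1\le\epsilon<2$ is allowed.

\medskip
\noindent\textit{Example 1:} Let $Z$ be constant, $R_K=0$ and $R_P=R$. Merging $U$ and $V$ into one variable $W$ gives the exact strong converse exponent of Wyner's problem:
\[
\min_{T_{WXY}}\max\bigl\{I(X;Y|W),\ D(T_{XY}\|Q)+[I(XY;W)-R]^+\bigr\}.
\]
The trade-off between these two mutual informations is the relaxed common information of Gastpar and Sula \cite{GS}, evaluated here at $T_{XY}$.

\medskip
\noindent\textit{Example 2:} Let $B_1,B_2$ be independent and uniform, with entropies $h_1,h_2>0$. Take $X=Y=(B_1,B_2)$ and $Z=B_1$. With $s=[h_1-R_P]^+$ and $t=[h_1+h_2-R_P-R_K]^+$, we claim that
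\[
E(R_P,R_K)=\kappa:=\max\Bigl\{\frac s2,\ \frac t2,\ \frac{s+t}3\Bigr\}.
\]
Only $T$ with $T_A\ll Q$ need be considered. Put $\alpha=H(B_1|U)$ and $\beta=H(A|UV)$. Then $\Lambda=\alpha+\beta$, $H(A|U)\le\alpha+h_2$, and $D(T_A\|Q)+H(A)=h_1+h_2$. The maximum in \eqref{eq:E} is thus at least $\max\{\alpha+\beta,s-\alpha,t-\beta\}\ge\kappa$.

For equality, choose $\alpha=[s-\kappa]^+$ and $\beta=[t-\kappa]^+$. These satisfy $\alpha+\beta\le\kappa$, $\alpha\le h_1$ and $\beta\le\alpha+h_2$. They are realized with $T_A=Q$ and $H(A|U)=\alpha+h_2$ by letting $U$ and $V$ be independently erased versions of $B_1$ and $A$. The term $(s+t)/3$ shows that shortfalls in the two rates can compound.

\medskip
We turn to general networks. Let
\[
\eta_k=\frac{(d-1)\log(k+1)}{k}.
\]

\begin{theorem}
\label{thm:net}
Fix a network, a finite distribution $Q$ and a rate vector $\mb R$.
\begin{enumerate}
\item For all $n,k\ge1$, every $(n,\mb R)$ network code with overlap $2^{-n\theta}>0$ satisfies
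\begin{equation}
\label{eq:main}
\Delta\le\Delta_k\le(k^{m-1}+1)\,\theta+\frac{2\log d}{q}\sqrt\theta+\eta_k .
\end{equation}
\item If $\Delta>0$, choose any $k$ with $\eta_k\le\Delta/3$. Then for all $n\ge1$,
\[
F_n(\mb R)\le2^{-n\gamma},\qquad
\gamma=\min\Bigl\{\frac{\Delta}{6k^{m-1}},\ \Bigl(\frac{q\Delta}{6\log d}\Bigr)^2\Bigr\}>0 .
\]
\item If $\Delta<0$, then $1-F_n(\mb R)\to0$ exponentially fast, and independent uniform sources suffice.
\end{enumerate}
\end{theorem}

\medskip
Parts 1 and 2 are the new statements. Part 3 is a soft-covering argument, included to show that the threshold is sharp.

Definition \eqref{eq:deficit} has no bound on the auxiliary alphabets, but \eqref{eq:main} lets us evaluate it to any accuracy.

\medskip
\begin{corollary}
\label{cor:lp}
For each $k$, $\Delta_k$ is the value of a finite linear program, and $\Delta_k-\eta_k\le\Delta\le\Delta_k$.
\end{corollary}
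\begin{pf}
In a $k$-model, each value of $U$ selects one of the finitely many tuples $g$ of maps $g_j:\ZZ_k^{\mc S_j}\to\mc X_j$. Let $p(g)$ be the probability of selecting $g$. Then $\Delta_k$ is the least $\delta$ for which some probability vector $p$ satisfies
\[
\sum_gp(g)P_{g(V)}=Q,\qquad
H(Q)-\sum_gp(g)H(g(V)|V_S)\le R_0+R_S+\delta\quad(S\subseteq[m]).
\]
This is a linear program. Next, fix $\delta>0$ and replace $R_0$ by $R_0+\Delta+\delta>0$. The new deficit is $-\delta$, so part 3 provides codes with $\theta\to0$. Part 1 at the new rates gives $\Delta_k-\Delta-\delta\le\eta_k$. Let $\delta\to0$.
\end{pf}

The strong converse also survives a small positive rate of public discussion.

\medskip
\begin{corollary}
\label{cor:msg}
If $\Delta(\mb R)>0$, there is $\rho>0$ with the following property for all $n$. Suppose that the parties of an $(n,\mb R)$ network code also receive a common message with at most $2^{n\rho}$ values, which may depend arbitrarily on all the sources. Then the overlap is at most $2^{-n\rho}$.
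\end{corollary}
\begin{pf}
Let $\gamma'$ be the exponent from part 2 when $R_0$ is raised by $\Delta/2$, and put $\rho=\min\{\Delta,\gamma'\}/2$. Replace the message by an independent uniform guess and add the guess to the public source. This gives a network code at the raised rate, whose output distribution is pointwise at least $2^{-n\rho}$ times the original one. The original overlap is therefore at most $2^{n\rho}2^{-n\gamma'}\le2^{-n\rho}$.
\end{pf}

\section{Converse}
\label{sec:converse}

\subsection{Upper Bound in Theorem~\ref{thm:exp}}

Take a split-source code with overlap $2^{-n\theta}>0$ and apply Lemma~\ref{lem:tilt} with $W=(W_P,W_K)$. All entropies below refer to $\tilde P$. Let $J$ be uniform on $[n]$ and independent of everything else, and let $T$ be the distribution of
\[
U=(J,W_P,A_{<J}),\qquad V=W_K,\qquad A=A_J .
\]
We show that all four terms in \eqref{eq:E} are at most $\theta$. Since $T_A=\bar Q$, this holds for the second term by \eqref{eq:tilt}. The chain rule and \eqref{eq:tilt} give
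\begin{align*}
nH(A|U)&=H(\mb A|W_P)\ge n(c-\theta-R_P),\\
nH(A|UV)&=H(\mb A|W_PW_K)\ge n(c-\theta-R_P-R_K).
\end{align*}
As $c=H(A)+D(T_A\|Q)$, these are the required bounds on the third and fourth terms.

For the first term, $H(\mb X|W_PW_K)=\sum_iH(X_i|W_PW_KX_{<i})\ge nH(X|UV)$, because conditioning reduces entropy. Likewise $H(\mb Y|W_PW_K)\ge nH(Y|UV)$ and $H(\mb Z|W_P)\ge nH(Z|U)$. By \eqref{eq:Lambda},
\begin{align*}
n\Lambda(T)&\le H(\mb X|W)+H(\mb Y|W)+H(\mb Z|W_P)-H(\mb A|W)\\
&=D\bigl(\tilde P\,\big\|\,\tilde P_W\tilde P_{\mb X|W}\tilde P_{\mb Y|W}\tilde P_{\mb Z|W_P}\bigr)\\
&\le D(\tilde P\|P)\le n\theta .
\end{align*}
The step to $D(\tilde P\|P)$ uses the factorization \eqref{eq:code}: the difference between the two divergences is a sum of four conditional relative entropies, one for each factor. Hence $E(R_P,R_K)\le\theta$. \hfill\IEEEQED

\subsection{Parts 1 and 2 of Theorem~\ref{thm:net}}

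Take a network code with overlap $2^{-n\theta}>0$ and apply Lemma~\ref{lem:tilt}. Since $\tilde P\ll P$, the relation $\mb A=f(W)$ still holds under $\tilde P$. We may therefore regard $P$ and $\tilde P$ as distributions of $W$.

\medskip
\noindent\emph{Step 1: A model built from copies of the sources.}
Consider an array
\[
\Omega=\bigl(W_0,\ (W_e^r)_{e\in[m],\,r\in\ZZ_k}\bigr).
\]
Each $v\in\ZZ_k^m$ selects one copy of every private source. Write
\[
W(v)=(W_0,W_1^{v_1},\dots,W_m^{v_m}),\qquad \mb A(v)=f(W(v)).
\]
Let $P^*$ be the distribution of $\Omega$ under which $W_0\sim P_{W_0}$ and, given $W_0$, all the $W_e^r$ are independent with distributions $P_{W_e|W_0}$. Lemma~\ref{lem:copy} below provides a distribution $\tilde P^*$ of $\Omega$ such that
\begin{equation}
\label{eq:copy}
W(v)\sim\tilde P\ \text{ for every }v,\qquad D(\tilde P^*\|P^*)\le k^mn\theta .
\end{equation}
From now on $\Omega\sim\tilde P^*$. Let $J$ be uniform on $[n]$ and $V$ uniform on $\ZZ_k^m$, with $J,V,\Omega$ independent. Put
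\[
U=(J,\Omega),\qquad A=A_J(V),
\]
where $A_i(v)$ is the $i$th letter of $\mb A(v)$. Party $j$'s component of $A$ is a function of $(U,V_{\mc S_j})$, so this is a $k$-model. By \eqref{eq:copy}, $A\sim\bar Q$.

\medskip
\noindent\emph{Step 2: The rate constraints.}
We claim that for every $S\subseteq[m]$ with $R_S<\infty$,
\begin{equation}
\label{eq:claim}
H(A|UV_S)\ge c-R_0-R_S-(k^{m-1}+1)\theta-\eta_k .
\end{equation}
Let $\sigma\in\ZZ_k^m$ have entry $0$ on $S$ and $1$ elsewhere. Fix $v$ and set
\[
C=\bigl(W_0,(W_e^{v_e})_{e\in S}\bigr),\qquad
\mb B^r=\mb A(v+r\sigma)\quad(r\in\ZZ_k).
\]
We estimate the entropy of $\mb B=(\mb B^r)_{r\in\ZZ_k}$ from both sides.

Each $\mb B^r$ has distribution $\tilde P_{\mb A}$, and $C$ has at most $2^{n(R_0+R_S)}$ values. Thus \eqref{eq:tilt} gives
\[
H(\mb B^r|C)\ge n(c-\theta-R_0-R_S).
\]
The sequence $\mb B^r$ is a function of $C$ and $(W_e^{v_e+r})_{e\notin S}$, and different values of $r$ use disjoint sets of copies. So the $\mb B^r$ are conditionally independent given $C$ under $P^*$. Consequently
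\begin{align*}
D(\tilde P^*_{C\mb B}\|P^*_{C\mb B})
&=\sum_rH(\mb B^r|C)-H(\mb B|C)+D(\tilde P^*_C\|P^*_C)
 +\sum_rD\bigl(\tilde P^*_{\mb B^r|C}\big\|P^*_{\mb B^r|C}\,\big|\,\tilde P^*_C\bigr)\\
&\ge\sum_rH(\mb B^r|C)-H(\mb B).
\end{align*}
The left side is at most $k^mn\theta$, by data processing and \eqref{eq:copy}. Hence
\begin{equation}
\label{eq:lower}
\frac{H(\mb B)}{kn}\ge c-R_0-R_S-(k^{m-1}+1)\theta .
\end{equation}

For the upper estimate, let $\pi_{i,v}$ be the empirical distribution of the $k$ letters $(A_i(v+r\sigma))_{r\in\ZZ_k}$. It is a random type with at most $(k+1)^{d-1}$ possible values. A type $\pi$ is shared by at most $2^{kH(\pi)}$ strings, where $H(\pi)$ is the entropy of the distribution $\pi$. These $k$ letters therefore have joint entropy at most $k\eta_k+k\,\EE H(\pi_{i,v})$. Summing over $i$,
\begin{equation}
\label{eq:upper}
\frac{H(\mb B)}{kn}\le\eta_k+\EE H(\pi_{J,v}).
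\end{equation}

Given $J=i$, $\Omega$ and $V_S=v_S$, the distribution of $A$ is the empirical distribution of $A_i(v')$ over the set $\{v':v'_S=v_S\}$. Translation by $r\sigma$ permutes this set. The conditional distribution is thus also the average of $\pi_{i,v'}$ over the same set. By concavity of entropy, $H(A|UV_S)\ge\EE H(\pi_{J,V})$. Since \eqref{eq:lower} and \eqref{eq:upper} hold for every $v$, the claim \eqref{eq:claim} follows.

\medskip
\noindent\emph{Step 3: Correcting the marginal.}
By \eqref{eq:tilt} and Pinsker's inequality, $\bar Q\ll Q$ and $|\bar Q(a)-Q(a)|\le\sqrt\theta$ for all $a$. With $\lambda=\sqrt\theta/q$, this gives
\[
(1-\lambda)Q\le\bar Q\le(1+\lambda)Q .
\]
The left inequality implies $c\ge(1-\lambda)H(Q)\ge H(Q)-\lambda\log d$. The right inequality implies $Q=(\bar Q+\lambda Q')/(1+\lambda)$ for some distribution $Q'$.

Toss an independent coin and record its outcome in $U$. With probability $1/(1+\lambda)$, use the model of Step~1. Otherwise let $U$ carry a sample of $Q'$, whose components the parties output. The result is a $k$-model with $A\sim Q$ exactly. Each $H(A|UV_S)$ has been divided by $1+\lambda$, so it has fallen by at most $\lambda\log d$. By \eqref{eq:claim}, the new model satisfies
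\[
I(A;UV_S)-R_0-R_S\le(k^{m-1}+1)\theta+\eta_k+2\lambda\log d .
\]
This is trivially true when $R_S=\infty$ as well, which proves \eqref{eq:main}.

For part 2, suppose that $\theta<\gamma$. Each of the first two terms on the right of \eqref{eq:main} is then less than $\Delta/3$, and the third is at most $\Delta/3$. This is a contradiction. \hfill\IEEEQED

\medskip
\begin{lemma}
\label{lem:copy}
Let $P=P_{W_0}\prod_{e=1}^mP_{W_e|W_0}$ and $\tilde P\ll P$. There is a distribution $\tilde P^*$ of $\Omega$ under which every $W(v)$ has distribution $\tilde P$, and $D(\tilde P^*\|P^*)\le k^mD(\tilde P\|P)$.
\end{lemma}
\begin{pf}
Start from $(\mu,\nu)=(\tilde P,P)$ and treat $e=1,\dots,m$ in turn. At stage $e$, let $\Gamma$ list all current variables except $W_e$. It contains $W_0$, the copies already made, and $W_{e+1},\dots,W_m$. We have $\nu_{W_e|\Gamma}=P_{W_e|W_0}$. Replace $W_e$ by $k$ copies, with joint distributions
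\[
\mu'=\mu_\Gamma\,(\mu_{W_e|\Gamma})^{\otimes k},\qquad
\nu'=\nu_\Gamma\,(P_{W_e|W_0})^{\otimes k}.
\]
The chain rule gives
\[
D(\mu'\|\nu')=D(\mu_\Gamma\|\nu_\Gamma)+k\bigl[D(\mu\|\nu)-D(\mu_\Gamma\|\nu_\Gamma)\bigr]\le kD(\mu\|\nu).
\]
Under $\mu'$, each pair $(\Gamma,W_e^r)$ has distribution $\mu$. By induction, every selection of one copy of each source has distribution $\tilde P$. After $m$ stages $\nu=P^*$, and we take $\tilde P^*=\mu$.
\end{pf}

\section{Achievability}
\label{sec:ach}

Both direct parts use a superposition codebook, as in soft covering \cite{Wyner,Cuff}. We average over the codebook with Jensen's inequality, following \cite{HK,YAG}.

Let $T$ be a distribution of $(U,V_1,\dots,V_m,A)$ under which the $V_e$ are conditionally independent given $U$. For finite rates, put $M_e=\lfloor2^{nR_e}\rfloor\ge2^{nR_e}/2$ and $M_S=\prod_{e\in S}M_e$. Draw $\mb U(w_0)\sim T_U^n$ independently for $w_0\in[M_0]$. Given these, draw $\mb V_e(w_0,w_e)\sim T^n_{V_e|U}(\cdot|\mb U(w_0))$ independently for all $w_0$, $e\in[m]$ and $w_e\in[M_e]$. Let $\mb C(w)$ be the tuple of codewords selected by $w=(w_0,\dots,w_m)$, and define
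\[
\Phi(\mb a)=\frac1{M_0M_{[m]}}\sum_wT^n(\mb a|\mb C(w)).
\]
Choose an index uniformly and independently of the codebook. Call its codeword tuple $\mb C=(\mb U,\mb V_1,\dots,\mb V_m)$, and draw $\mb A\sim T^n(\cdot|\mb C)$. Then $(\mb C,\mb A)\sim T^n$.

\medskip
\begin{lemma}
\label{lem:cover}
In this experiment,
\[
\EE\bigl[\Phi(\mb A)\,\big|\,\mb C,\mb A\bigr]\le T^n(\mb A)+\sum_{S\subseteq[m]}\frac{T^n(\mb A|\mb U,\mb V_S)}{M_0M_S}.
\]
\end{lemma}
\begin{pf}
Condition also on the chosen index $w$, and consider the term $T^n(\mb A|\mb C(w'))$. If $w'_0\ne w_0$, its conditional mean is $T^n(\mb A)$. Suppose instead that $w'_0=w_0$ and that $S=\{e\in[m]:w'_e=w_e\}$. The codewords outside $S$ are then fresh samples given $\mb U$. By the conditional independence of the $V_e$, the conditional mean is $T^n(\mb A|\mb U,\mb V_S)$. At most a fraction $1/(M_0M_S)$ of all indices $w'$ are of this kind.
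\end{pf}

\subsection{Lower Bound in Theorem~\ref{thm:exp}}

Let $T$ attain $E=E(R_P,R_K)$; the Appendix shows that such a $T$ exists and has $T_A\ll Q$. Use the codebook above with $m=1$, $R_0=R_P$ and $R_1=R_K$. The sources are the independent uniform indices. The parties apply $T^n_{X|UV}$, $T^n_{Y|UV}$ and $T^n_{Z|U}$ to their codewords. Let $\hat P$ be the output distribution.

Put $\tau=2^{nE+b'\sqrt n}$. Let $G$ be the set of $(\mb u,\mb v,\mb a)$ in the support of $T^n$ at which each of the four ratios
\[
\frac{T^n(\mb a|\mb u,\mb v)}{T^n(\mb x|\mb u,\mb v)T^n(\mb y|\mb u,\mb v)T^n(\mb z|\mb u)},\quad
\frac{T^n(\mb a)}{Q^n(\mb a)},\quad
\frac{T^n(\mb a|\mb u)}{2^{nR_P}Q^n(\mb a)},\quad
\frac{T^n(\mb a|\mb u,\mb v)}{2^{n(R_P+R_K)}Q^n(\mb a)}
\]
is at most $\tau$. Under $T^n$, the logarithm of each ratio is a sum of $n$ bounded i.i.d.\ variables. The four per-letter means are the four terms in \eqref{eq:E}, so they are at most $E$. By Chebyshev's inequality we can fix $b'$ such that $T^n(G)\ge1/2$ for all $n$.

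Define $\Phi_G(\mb a)$ like $\Phi(\mb a)$, keeping only the terms with $(\mb C(w),\mb a)\in G$. Then $\Phi_G\le\Phi$, and the bound on the first ratio gives $\hat P\ge\Phi_G/\tau$. Whenever $Q^n(\mb a)>0$, it follows that
\[
\min\{\hat P(\mb a),Q^n(\mb a)\}\ge\frac{\Phi_G(\mb a)}{\tau+\Phi(\mb a)/Q^n(\mb a)} .
\]
Sum over $\mb a$ and average over the codebook. Since $x\mapsto1/(\tau+x)$ is convex,
\[
\EE F\ge\EE\,\frac{1_G(\mb C,\mb A)}{\tau+\Phi(\mb A)/Q^n(\mb A)}
\ge\EE\,\frac{1_G(\mb C,\mb A)}{\tau+\EE[\Phi(\mb A)|\mb C,\mb A]/Q^n(\mb A)} .
\]
On $G$, Lemma~\ref{lem:cover} bounds the last denominator by $\tau+\tau+2\tau+4\tau=8\tau$. Hence some codebook has $F\ge1/(16\tau)$, and we may take $b=b'+4$. \hfill\IEEEQED

\subsection{Part 3 of Theorem~\ref{thm:net}}

If $\Delta<0$, there is a model $T$ with $T_A=Q$ and $I(A;UV_S)<R_0+R_S$ for all $S$. These inequalities remain true when every infinite rate is replaced by $1+\log d$. Each party applies its function from the model, letter by letter, to the codewords that it knows. The output distribution is then $\Phi$.

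Let $L_S=T^n(\mb A|\mb U,\mb V_S)/(M_0M_SQ^n(\mb A))$ and $0<\xi\le1$. Jensen's inequality and Lemma~\ref{lem:cover} give
\[
\EE D(\Phi\|Q^n)=\EE\log\frac{\Phi(\mb A)}{Q^n(\mb A)}
\le\EE\log\Bigl(1+\sum_SL_S\Bigr)\le\frac1{\xi\ln2}\sum_S\EE L_S^\xi ,
\]
where the last step uses $\ln(1+x)\le x^\xi/\xi$ and the subadditivity of $x^\xi$. Moreover,
\[
\EE L_S^\xi\le2^{m+1}\left[2^{-\xi(R_0+R_S)}\,\EE\Bigl(\frac{T(A|U,V_S)}{Q(A)}\Bigr)^{\xi}\right]^n .
\]
At $\xi=0$ the bracket equals $1$ and has derivative $(I(A;UV_S)-R_0-R_S)\ln2<0$. For small $\xi>0$ all the brackets are therefore less than $1$. So some sequence of codebooks makes $D(\Phi\|Q^n)$ exponentially small, and Pinsker's inequality finishes the proof. \hfill\IEEEQED

\section{Conclusion}

For finite distributions, tolerating a fixed error saves neither public nor private randomness to first order, whatever the pattern of access to independent sources. In split-source synthesis, the overlap outside the rate region decays with exactly the exponent \eqref{eq:E}.

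Two questions about general networks remain open here. Theorem~\ref{thm:net} gives only a lower bound on the exponent, and we do not know whether its dependence on $m$ is necessary. Also, Corollary~\ref{cor:lp} bounds the auxiliary alphabets needed for a given accuracy, but does not show that the infimum in \eqref{eq:deficit} is attained.

\appendix[Cardinality Bounds and the Zero Set of the Exponent]

\noindent\emph{Cardinality bounds.}
The support lemma \cite{CK} says that the averages of $\ell$ continuous functions on a probability simplex can be reproduced by a mixture of at most $\ell$ points.

For each $u$, apply it to the distributions $T_{A|U=u,V=v}$, preserving the averages of $d-1$ probabilities, of $H(A)$, and of $H(X)+H(Y)$. After relabeling the values of $V$ separately for each $u$, we have $|\mc V|\le d+1$. Then apply it to the distributions $T_{VA|U=u}$, preserving the averages of $d-1$ probabilities of $A$, of $H(A)$, of $H(A|V)$, and of $H(X|V)+H(Y|V)+H(Z)$. This gives $|\mc U|\le d+2$.

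By \eqref{eq:Lambda}, neither step changes any term in \eqref{eq:E}. The objective is lower semicontinuous on the resulting compact set, so its infimum is attained. The objective is finite when $T_A=Q$, so a minimizer has $T_A\ll Q$.

\medskip
\noindent\emph{The zero set.}
Suppose that $T$ witnesses $(R_P,R_K)\in\mc R$. Replace it by $T_{UVXY}T_{Z|U}$. This preserves the distribution of $UVXY$, and also that of $UXYZ$ because $XY-U-Z$. Now $\Lambda=0$, $T_A=Q$, $I(A;U)\le R_P$, and
\[
I(A;UV)=I(A;U)+I(XY;V|U)\le R_P+R_K .
\]
Hence $E=0$.

Conversely, let $E=0$ and let $T$ be a minimizer. Then $T_A=Q$, and $\Lambda=0$ gives $X-UV-Y$ and $VXY-U-Z$. With $s=I(XY;V|U)=I(A;V|U)$, we have $I(A;U)\le R_P$ and $I(A;U)+s\le R_P+R_K$. If $s\le R_K$, then $T$ witnesses membership in $\mc R$.

If $s>R_K$, form $U'$ from $U$ by appending $V$ with probability $1-R_K/s$, according to an independent coin that is also recorded in $U'$. The chains $X-U'V-Y$ and $XY-U'-Z$ hold, and
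\[
I(XY;V|U')=R_K,\qquad I(A;U')=I(A;U)+s-R_K\le R_P .
\]
So $(R_P,R_K)\in\mc R$, which completes the proof of Theorem~\ref{thm:exp}. \hfill\IEEEQED

\end{document}
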